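# The Sample Complexity of Universal Compressive Sensing via Random Filters

Claude

*Autonomous unpublished manuscript*

*Abstract:*

A random filter followed by subsampling is *universal* if, in any orthonormal basis fixed in advance, its samples stably determine all $S$-sparse signals of length $n$. We show that the optimal number of samples has order $S\log^2 n$ when $\log^7 n\le S\le n^{1-\gamma}$. Random convolution with $l_1$ minimization attains this order, and no distribution of the filter, sampling pattern or decoder does better. For a bank of $B\le\log n$ random-phase filters the exact order is $S\log^2 n/B$. About $\log n$ branches therefore restore the Gaussian rate $S\log n$, and every filter bank attaining that rate needs this many branches.

## I. INTRODUCTION

Compressive sensing (CS) acquires a signal at a rate set by its sparsity instead of its bandwidth. Let $x_0=\Psi\alpha_0$, where $\Psi$ is an orthonormal basis and $\alpha_0\in\mathbb R^n$ has about $S$ significant entries. One observes $m$ linear measurements,

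$$y=\Phi\alpha_0+e,\qquad |e|_2\le\eta, \tag{1.1}$$

where $\Phi$ is the sensing operator composed with $\Psi$, and solves

$$\min_\alpha|\alpha|_1\quad\text{subject to}\quad|y-\Phi\alpha|_2\le\eta. \tag{1.2}$$

Gaussian measurements recover all such signals stably when $m$ has order $S\log(n/S)$, which is optimal [1, 2]. They are also universal, since the sensor need not know $\Psi$. However, they are hard to build and slow to apply.

Random filters were proposed in [3] as a realizable substitute. Romberg [4] showed that an all-pass filter with random phases, followed by random sampling, works in every basis. His bound is $S\log n$ for one signal with random signs, with further logarithms for stable recovery of all signals. Li, Xiang and Li [5] considered filters with independent taps and added a second branch that samples the signal directly. They state the rate $S\log n$ for one signal, and remark that stability can be obtained with more logarithmic factors. This leaves two questions. How many of those factors are necessary, and what is gained by adding branches?

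In the standard basis, strong results are known [6, 7]. Mendelson, Rauhut and Ward [7] obtain the Gaussian rate for $S\lesssim\sqrt{n/\log n}$, and note that their method does not seem to extend to other bases. For an arbitrary basis, the best bound we know combines the Fourier sampling theorem of Burstein, Iosevich and Krause [9], which improves [8], with the theorem of Krahmer and Ward [10]. It has order $S\log(S\log n)\log^2n$, which is $S\log^3n$ when $S$ is a power of $n$. Lower bounds beyond the Gaussian rate are known for particular Walsh and Toeplitz ensembles, in sparse recovery or dimension reduction [11–13]. We know of none that covers all filters.

This paper answers both questions. Universality costs a single filter exactly one extra logarithm, and $B$ random-phase branches divide that logarithm by $B$.

Several ideas are borrowed. Lemma 3.1 adapts the entropic descent of [9], with level sets as in [8], and Lemma 3.5 uses Maurey's empirical method. Lemma 3.3 is a localized relative of the uncertainty principles for random sets of characters [14, 15] and for stacks of $O(\log^5n)$ randomized Hadamard transforms [16]. Rare patterns on short blocks drive the lower bounds in [12, 13], and the use of combinatorial cubes goes back to an example of Bourgain recorded in [15].

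## II. MAIN RESULTS

Signals are real functions on $\mathbb Z_n$. Norms $\|\cdot\|_p$ and inner products of functions refer to the uniform probability measure, while $|\cdot|_p$ is the usual norm of a vector. Put $e_\xi(t)=e^{2\pi i\xi t/n}$. A *filter* is a real circular convolution $Hx=h*x$, so that $He_\xi=\hat h(\xi)e_\xi$. Its *energy* is $\sum_th(t)^2=n^{-1}\sum_\xi|\hat h(\xi)|^2$. Three examples are relevant.

- The *random-phase filter* [4] has independent values $\hat h(\xi)$ for $0\le\xi\le n/2$. They are uniform on the unit circle, except for random signs at $0$ and $n/2$.
- The *Gaussian filter* has independent $N(0,1/n)$ taps.
- The *direct branch* is the identity.

Given filters $H_1,\dots,H_B$ and sample positions $X_i=(b_i,t_i)$ in $\mathcal X=\{1,\dots,B\}\times\mathbb Z_n$, the measurement matrix is defined by

$$\Phi\alpha=m^{-1/2}\big((H_{b_i}\Psi\alpha)(t_i)\big)_{i\le m}. \tag{2.1}$$

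Thus $m$ counts the samples of all branches together.

**THEOREM 2.1.** *There is an absolute constant $C_0$ with the following property. Let $\Psi$ be any orthonormal basis, $1\le B\le\log n$ and $\log^7n\le S\le n$. Take $B$ independent random-phase filters and $m$ independent uniform sample positions, with*

$$m\ge C_0\,\frac{S\log^2n}{B}.$$

*Then, with probability at least $1-C_0/n$,*

$$|\alpha|_2\le C_0|\Phi\alpha|_2+\frac{|\alpha|_1}{2\sqrt S}\qquad\text{for all }\alpha\in\mathbb R^n. \tag{2.2}$$

Inequality (2.2) implies the robust null space property. By [2, Theorem 4.22], for all $\alpha_0$ and $e$ in (1.1), every solution $\alpha^\#$ of (1.2) then obeys

$$|\alpha^\#-\alpha_0|_2\le C\big(\eta+S^{-1/2}|\alpha_0-\alpha_{0,S}|_1\big),$$

where $\alpha_{0,S}$ is a best $S$-term approximation of $\alpha_0$.

For the converse, call $\Phi$ *$(S,\tau)$-stable* if some decoder, of any complexity, recovers every $S$-sparse $\alpha_0$ from $(y,\eta)$ with error at most $\tau\eta$. Applying the decoder to the midpoint of two measurement vectors gives

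$$|\alpha-\alpha'|_2\le\tau|\Phi(\alpha-\alpha')|_2\qquad\text{for all $S$-sparse }\alpha,\alpha'. \tag{2.3}$$

**THEOREM 2.2.** *For $0<\gamma<1$ and $\tau\ge1$ there is $c_0>0$ with the following property. Let $1\le S\le n^{1-\gamma}$ and $1\le B\le\log n$. Let the filters and sample positions have any joint distribution satisfying one of these conditions:*

*(a) $B=1$ and $m\le c_0S\log^2n$;*

*(b) the filters are independent, each is random-phase, Gaussian or direct, and $m\le c_0S\log^2n/B$;*

*(c) $m\le c_0S\log n\,(\log n/B)^{0.3}$.*

*Then there is a fixed real orthonormal basis $\Psi$ such that*

$$\Pr\big(\text{all filters have energy at most }2\text{ and }\Phi\text{ is }(S,\tau)\text{-stable}\big)=o(1)$$

*as $n\to\infty$, at a rate depending only on $\gamma$ and $\tau$.*

The energy condition fixes the scale of the noise. For $\log^7n\le S\le n^{1-\gamma}$ the theorems give three exact orders.

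| Quantity | Order |
|---|---|
| Samples needed by the best single filter | $S\log^2n$ |
| Samples needed by $B\le\log n$ random-phase filters | $S\log^2n/B$ |
| Filters of any kind needed to reach $O(S\log n)$ samples | $\log n$ |

Part (b) includes the Gaussian two-branch system of [5], and part (c) covers that system with any tap distribution. Both concern all signals at once, so they do not conflict with guarantees for one signal.

The lower bound arises because, among $n$ frequencies, a bank is nearly flat on many blocks of length $K\approx\log n/B$. Wave packets built on those blocks pass through without spreading, so only a fraction $1/K$ of the samples see them. The upper bound shows that no worse obstruction exists.

## III. PROOFS

### 3.1 PRELIMINARY

Write $\ell=\log n$ and $\rho=\ell/B$. We fix a small absolute constant $\delta$ at the end of Section 3.3, and put

$$\lambda=\rho/\delta^4.$$

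Constants $C,c$ do not depend on $\delta$. We may assume that $n$ is large in terms of $\delta$. "With high probability" means with probability at least $1-C/n$.

Besides standard moment, concentration and contraction inequalities [19], we use two results. Let $\varepsilon$ be a uniform sign vector and $\mathcal K$ a closed convex set. Talagrand's inequality [17] states that $\Pr(\varepsilon\in\mathcal K)\Pr(\operatorname{dist}(\varepsilon,\mathcal K)\ge t)\le e^{-t^2/16}$. Hence, if $\Pr(\varepsilon\in\mathcal K)\ge1/4$ and $Q\ge2$,

$$\Pr\big(\operatorname{dist}(\varepsilon,\mathcal K)^2>32Q\big)\le e^{-Q}. \tag{3.1}$$

For $p\ge2$, uniform smoothness of the $p$-norm [18] gives

$$\mathrm E\Big|u+\sum_i\varepsilon_iv_i\Big|_p^2\le|u|_p^2+(p-1)\sum_i|v_i|_p^2. \tag{3.2}$$

The first lemma cuts a vector into layers with short descriptions. Let $V=\bigoplus_iV_i$ be an orthogonal decomposition of a Euclidean space. For $y\in V$, put $\|y\|_{\max}=\max_i\|y_i\|$, and let $y_I$ keep the components indexed by $I$. Supports refer to this decomposition.

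A *state* is a $B$-tuple $q$ of probability measures on a finite set $Z$. For a $B$-tuple $\phi$ of functions on $Z$, put $q\phi=B^{-1}\sum_b\int\phi_b\,dq_b$. Relative entropy is averaged in the same way: $\mathrm{KL}(q\|\pi)=B^{-1}\sum_b\mathrm{KL}(q_b\|\pi_b)$.

**LEMMA 3.1.** *Let $Y$ map states to $V$. Let $\mathcal T$ be a set of at most $n^5$ tuples $\phi$, each with $B^{-1}\sum_b\|\phi_b\|_\infty^2\le1$, such that*

$$\|Y(q)-Y(q')\|_{\max}\le R\max_{\phi\in\mathcal T}(q\phi-q'\phi)\quad\text{for all }q,q'.$$

*Let $\Pi$ be a finite set of states and $\theta>0$. There is a countable rooted forest, with nodes labelled by pairs $(w,Q)\in V\times[\ell,\infty)$, having these properties.*

*(i) The sum of $e^{-Q}$ over all nodes is at most $1/n$. The vectors on any path from a root have disjoint supports.*

*(ii) Let $y=Y(q)$, where $\mathrm{KL}(q\|\pi)\le D$ for some $\pi\in\Pi$. Then there are a set $I$ on which $\|y_i\|\ge\theta/2$ and a finite path $(w^r,Q_r)_{r\ge1}$ from a root such that*

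$$\Big\|y-y_I-\sum_rw^r\Big\|\le2\delta\|y\|,\qquad\Big\|\sum_rw^r\Big\|\le2\|y\|,\qquad\|w^r\|_{\max}\le4\theta2^{-r},$$

$$\sum_rQ_r\|w^r\|_{\max}^2\le C\big(\ell R^2D/\delta^2+(\ell+\log|\Pi|)\theta^2\big). \tag{3.3}$$

*Proof:* Start from $q'=\pi$ and run stages $r=0,1,\dots$ with step sizes $\eta_r=\delta\theta2^{-r}/R$. In stage $r$, as long as some $\phi\in\mathcal T$ has $q\phi-q'\phi>\eta_r$, multiply each $q'_b$ by $e^{\eta_r\phi_b}$ and renormalize. By Hoeffding's lemma, this lowers $\mathrm{KL}(q\|q')$ by at least

$$\eta_r(q\phi-q'\phi)-\eta_r^2/2\ge\eta_r^2/2.$$

The numbers $N_r$ of updates therefore satisfy $\sum_rN_r\eta_r^2\le2D$. At the end of stage $r$, the vector $y^r=Y(q')$ obeys $\|y-y^r\|_{\max}\le\delta\theta2^{-r}$.

Let $I_r$ consist of the indices outside $I_0,\dots,I_{r-1}$ with $\|y^r_i\|>\theta2^{-r}$. Put $I=I_0$, and $w^r=y^r_{I_r}$ for $r\ge1$. For $i\in I_r$ we have $\|y_i\|\ge\theta2^{-r}/2$, so $\|y_i-y_i^r\|\le2\delta\|y_i\|$. If $r\ge1$, the index was not selected at stage $r-1$, so $\|y_i^r\|\le(2+3\delta)\theta2^{-r}$. Every nonzero component is selected after finitely many stages. This proves the first three bounds.

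Take as nodes all possible records of the stages $0,\dots,r$, for $r\ge1$, ordered by extension. A record is an element of $\Pi$ together with a word of length $k=r+1+N_0+\dots+N_r$ in the alphabet $\mathcal T\cup\{\text{stop}\}$. It determines $y^0,\dots,y^r$, and hence $w^r$. Give it the label $Q=\log|\Pi|+8k\ell$. Counting words proves (i). Summing $16\theta^24^{-r}Q_r$ and using $\sum N_r\eta_r^2\le2D$ gives (3.3). ∎

### 3.2 COHERENCE BOUNDS

For $0\le\xi\le n/2$, let $E_\xi$ be the span of $\cos(2\pi\xi t/n)$ and $\sin(2\pi\xi t/n)$. Let $P_\xi$ be the projection onto $E_\xi$, and $P_I=\sum_{\xi\in I}P_\xi$. Every $g\in E_\xi$ has $\|g\|_\infty\le\sqrt2\|g\|_2$.

Let $Z_0$ be the set of all these sines and cosines and their negatives. Let $\|\cdot\|_W$ be the norm whose unit ball is the convex hull of $Z_0$. Then

$$\|g\|_\infty\le\|g\|_W\le2\sum_\xi\|P_\xi g\|_2,\qquad\|g^2\|_W\le\|g\|_W^2.$$

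Multiplying random phases by independent signs does not change their law. We may therefore write

$$H_b=\sum_\xi\varepsilon_{b\xi}O_bP_\xi,$$

and condition on the all-pass filters $O_b$. Let $\mu$ be the uniform probability on $\mathcal X$, and define $H=H(\varepsilon)$ by $(Hx)(b,t)=(H_bx)(t)$. This is an isometry into $L_2(\mu)$, and also an isometry on each branch. We extend $H(\varepsilon)$ linearly to all real arrays $\varepsilon$.

For a function $f$ on $\mathcal X$, write $f_b=f(b,\cdot)$. Put $a_j=H\psi_j$, where the $\psi_j$ are the elements of $\Psi$.

**LEMMA 3.2.** *With high probability every $a_j$ splits as $u_j+v_j$, where*

$$\|u_j\|_\infty+\|v_j\|_\infty\le C\sqrt\ell,\qquad\sum_b\|u_{j,b}\|_W^2\le C\ell,\qquad\|v_j\|_{10}\le C. \tag{3.4}$$

*There is also a deterministic family $\Sigma$ of at most $\exp(CB\ell^4)$ functions on $\mathcal X$, satisfying $1\le\sigma\le C\sqrt\ell$ and $\|\sigma\|_2\le C$, with the following property. If (3.4) holds, $p_j\ge0$ and $\sum p_j\le1$, then $\sum_jp_ju_j^2\le\sigma^2$ for some $\sigma\in\Sigma$.*

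*Proof:* Each value of $a_j$ is a Rademacher sum of variance at most 2. Hoeffding's inequality gives $\max_j\|a_j\|_\infty\le C\sqrt\ell$ with high probability.

By the inequalities of Khintchine and Markov, the convex set $\{\varepsilon:\|H(\varepsilon)\psi_j\|_{10}\le C\}$ has probability at least $1/2$. By (3.1), with high probability, for each $j$ this set contains a point $\tilde\varepsilon$ with $|\varepsilon-\tilde\varepsilon|_2^2\le64\ell$. Put $v_j=H(\tilde\varepsilon)\psi_j$ and $u_j=H(\varepsilon-\tilde\varepsilon)\psi_j$. Cauchy–Schwarz gives $\|u_{j,b}\|_W^2\le4\sum_\xi(\varepsilon_{b\xi}-\tilde\varepsilon_{b\xi})^2$, and (3.4) follows.

The function $g=\sum p_ju_j^2$ has $\int g\,d\mu\le C$ and $\|g_b\|_W\le C\ell$. Thus $g_b$ is $C\ell$ times the mean of a random element of $Z_0$. By Hoeffding's inequality and a union bound over $\mathbb Z_n$, some average of $O(\ell^3)$ draws gives an approximation $\tilde g_b$ with uniform error at most 1. Take $\sigma^2=\tilde g+2$, and let $\Sigma$ consist of all functions of this form that obey the stated bounds. ∎

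We call such a $\sigma$ an *envelope*. The next lemma is the main step. It says that an output cannot concentrate where an envelope is large, unless the input concentrates on few frequencies. We use the envelope as the initial state in Lemma 3.1, which makes the relative entropy bounded by a constant.

**LEMMA 3.3.** *Let $\Sigma'$ be either $\Sigma$ or $\{1\}$, and suppose $(\ell+\log|\Sigma'|)\theta^2\le C\delta^2B$. With high probability the following holds for every unit vector $x=\Psi\alpha$ and every $\sigma\in\Sigma'$. Put*

$$f=Hx,\qquad G=\{f^2>\lambda,\ |f|\sigma>\lambda\}.$$

*There is a set $I$ of at most $4/\theta^2$ frequencies, empty if $\theta\ge4/\sqrt\lambda$, such that*

$$\int_Gf^2d\mu\le\|P_Ix\|_2+C\delta+C\min\big\{B^{-1/2},(\theta|\alpha|_1)^{1/2}\big\}. \tag{3.5}$$

*Proof:* **Step 1: layers.** Apply Lemma 3.1 with $V=L_2(\mu)$, $V_\xi=E_\xi^B$, $Z=(\mathbb Z_n\times\{\pm\})\cup\{o\}$ and

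$$Y(q)(b,t)=n\lambda^{-1/2}\big(q_b(t,+)-q_b(t,-)\big).$$

For a unit vector $g\in V_\xi$, put $\phi_b(t,\pm)=\pm g_b(t)/\sqrt2$ and $\phi_b(o)=0$. Then $B^{-1}\sum\|\phi_b\|_\infty^2\le1$ and $\langle Y(q),g\rangle=\sqrt{2/\lambda}\,q\phi$. Letting $g$ range over $1/2$-nets of the unit spheres gives at most $n5^{2B}\le n^5$ tests, with $R=2\sqrt{2/\lambda}$. Also $\|Y(q)\|_{\max}\le\sqrt{2/\lambda}$ for every state.

For each $\sigma\in\Sigma'$, include in $\Pi$ the state

$$\pi_b(o)=\frac12,\qquad\pi_b(t,\pm)=\frac{\sigma_b(t)^2}{4n\|\sigma_b\|_2^2}.$$

The resulting forest does not depend on $\varepsilon$.

Let $y=f1_G$ and $z=|f|/\sqrt\lambda$, so that $z>1$ on $G$. For $(b,t)\in G$, give $(t,\operatorname{sgn}f)$ the $q_b$-mass $\sqrt\lambda|f|/n=f^2/(nz)$. These masses sum to at most $\|f_b\|_2^2=1$, and we place the remainder at $o$. Then $Y(q)=y$.

On $G$ we have $\sigma^{-2}<f^2/\lambda^2$, so $q_b/\pi_b\le4\|\sigma_b\|_2^2z^3$. Since $z^{-1}\log z\le1$,

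$$\mathrm{KL}(q_b\|\pi_b)\le\log(8\|\sigma_b\|_2^2)+3.$$

By Jensen's inequality we may take $D=C$. As $\ell/\lambda=\delta^4B$, Lemma 3.1 yields $I$ and layers $w^r$ with

$$\sum_rQ_r\|w^r\|_{\max}^2\le C\delta^2B. \tag{3.6}$$

The assertions about $I$ follow from $\|y\|_2\le1$ and $\|y\|_{\max}\le\sqrt{2/\lambda}$.

**Step 2: a fixed layer.** For $w\in V$ we have $H(\varepsilon)^*w=B^{-1}\sum_{b,\xi}\varepsilon_{b\xi}O_b^*P_\xi w_b$. Thus $\mathrm E\|H^*w\|_2^2=\|w\|_2^2/B$. For every real array $\varepsilon'$, Cauchy–Schwarz gives

$$\|H(\varepsilon')^*w\|_2^2\le B^{-1}|\varepsilon'|_2^2\|w\|_{\max}^2. \tag{3.7}$$

The Rademacher sum $\langle\psi_j,H^*w\rangle$ has variance at most $\sum_\xi\|P_\xi\psi_j\|_2^2\|P_\xi w\|_2^2$, where $P_\xi$ acts on each branch. The numbers $\|P_\xi\psi_j\|_2^2$ sum to 1 over $\xi$, and to at most 2 over $j$. By Jensen's inequality,

$$\mathrm E|\Psi^*H^*w|_4^4\le6\sum_\xi\|P_\xi w\|_2^4\le6\|w\|_2^2\|w\|_{\max}^2.$$

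Hence the convex set of arrays $\tilde\varepsilon$ satisfying

$$\|H(\tilde\varepsilon)^*w\|_2\le2B^{-1/2}\|w\|_2,\qquad|\Psi^*H(\tilde\varepsilon)^*w|_4\le3(\|w\|_2\|w\|_{\max})^{1/2} \tag{3.8}$$

has probability at least $1/2$. By (3.1), with high probability every node $(w,Q)$ has such an array with $|\varepsilon-\tilde\varepsilon|_2^2\le32Q$.

**Step 3: summation.** Let $\tilde\varepsilon^r$ be the arrays along the path of Step 1. Write $\sum_rH^*w^r=g+g'$, where $g=\sum_rH(\tilde\varepsilon^r)^*w^r$. Different layers occupy different frequencies, so the terms of $g$ are orthogonal, as are those of $g'$. From (3.6)–(3.8),

$$\|g'\|_2\le C\delta,\qquad\|g\|_2\le4B^{-1/2},\qquad|\Psi^*g|_4\le3\sum_r(8\theta2^{-r})^{1/2}\le C\sqrt\theta.$$

Finally,

$$\int_Gf^2d\mu=\langle x,H^*y\rangle\le\|P_Ix\|_2+2\delta+\|g'\|_2+\langle x,g\rangle.$$

The last term is at most $\|g\|_2$, and also at most $|\alpha|_{4/3}|\Psi^*g|_4$. Since $|\alpha|_{4/3}\le|\alpha|_1^{1/2}$, this proves (3.5). ∎

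### 3.3 SPARSE RECOVERY

Put $s=4S$ and assume $m\ge C_\delta s\rho\ell$, with $C_\delta$ sufficiently large. Because $s\ge\ell^7$, we also have $m\ge C_\delta\max(\ell^8,\rho^4\ell^5)$.

Let $\mu_m$ be the empirical measure of the samples, and $\|\cdot\|_{(m)}$ the norm of $L_2(\mu_m)$. Define

$$\mathcal F=\Big\{\sum_j\alpha_ja_j:\ |\alpha|_2=1,\ |\alpha|_1\le\sqrt s\Big\}.$$

By homogeneity, (2.2) follows once $\|f\|_{(m)}$ is bounded below on $\mathcal F$ by a positive absolute constant. To each $f\in\mathcal F$ we attach the weights $p_j=|\alpha_j|/\sqrt s$ and a corresponding envelope $\sigma$.

In the next three lemmas the filters are fixed and satisfy (3.4). Only the samples are random.

**LEMMA 3.4.** *Let $\mathcal W$ be a fixed family of at most $\exp(C\ell^5/\delta^2)$ functions with $0\le w\le\lambda$ and $\max_j\int w^2a_j^2d\mu\le C\lambda$. With high probability,*

$$\int\min(f^2,w^2)\,d\mu\le\|f\|_{(m)}^2+\delta\qquad\text{for all }f\in\mathcal F,\ w\in\mathcal W.$$

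*Proof:* Let $D_w=\sup_{f\in\mathcal F}(\mu-\mu_m)\min(f^2,w^2)$. The map $z\mapsto\min(z^2,w^2)$ is $2w$-Lipschitz and vanishes at 0. Symmetrization, contraction and Bernstein's inequality give, with new independent signs $\varepsilon_i$,

$$\mathrm ED_w\le C\sqrt s\ \mathrm E\max_j\Big|\frac1m\sum_i\varepsilon_i(wa_j)(X_i)\Big|\le C\sqrt s\Big(\sqrt{\frac{\lambda\ell}m}+\frac{\lambda\ell^{3/2}}m\Big)\le\frac\delta2.$$

Changing one sample changes $D_w$ by at most $\lambda^2/m$. The bounded differences inequality gives $\Pr(D_w>\delta)\le\exp(-\delta^2m/(2\lambda^4))$. Since $m\ge C_\delta\rho^4\ell^5$, a union bound completes the proof. ∎

**LEMMA 3.5.** *With high probability, every $f\in\mathcal F$ and its envelope $\sigma$ satisfy*

$$\int_{\{f^2>\lambda,\ |f|\sigma\le\lambda\}}f^2d\mu\le96\|f\|_{(m)}^2+\delta.$$

*Proof:* Put $\nu=\mu+\mu_m$. By Bernstein's inequality and $m\ge\ell^8$, with high probability $\nu(\sigma^2)\le C$ for all $\sigma\in\Sigma$ and $\nu(v_j^{10})\le C$ for all $j$.

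Let $z$ range over the powers of two in $[1,\sqrt\lambda]$, and set

$$W_z=\{\sigma\le\sqrt\lambda/z\},\qquad M_z=W_z\cap\{z\sqrt\lambda<|f|\le2z\sqrt\lambda\}.$$

Since $\sigma\ge1$, the sets $M_z$ cover the region of integration.

Fix $z$ and put $N=\lceil s/(\delta z^3)\rceil$, so that $N\ge\ell$. Let $g_1,\dots,g_N$ be independent, each equal to $\operatorname{sgn}(\alpha_j)a_j$ with probability $p_j$ and to 0 with the remaining probability. Then $\tilde f=\sqrt s\,N^{-1}\sum g_k$ has mean $f$. At each point, symmetrization and Khintchine's inequality give

$$\mathrm E|\tilde f-f|^{10}\le C\Big(\frac sN\Big)^5\mathrm E\Big(\frac1N\sum_kg_k^2\Big)^5\le C\delta^5z^{15}\Big(\sigma^{10}+\sum_jp_jv_j^{10}\Big).$$

For the second inequality, use $a_j^2\le2u_j^2+2v_j^2$. The average of the sampled $u_j^2$ has $L_5$ norm at most $C(\sigma^2+\ell/N)\le C\sigma^2$, by Bernstein's inequality. The average of the sampled $v_j^2$ is handled by Jensen's inequality.

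Integrate over $W_z$, where $\sigma^{10}\le\lambda^4z^{-8}\sigma^2$, and note that $\lambda^4z^{-8}\ge1$. By Markov's inequality, some realization of $\tilde f$ satisfies

$$\nu(F_z)\le\frac{C\delta^5}{z^3\lambda},\qquad F_z=W_z\cap\{|\tilde f-f|>z\sqrt\lambda/3\}.$$

The set $U_z=W_z\cap\{|\tilde f|>2z\sqrt\lambda/3\}$ belongs to a family of at most $|\Sigma|(2n+1)^N$ sets, and this family does not depend on the samples. By Chernoff's bound, with high probability all these sets, for all $z$, obey

$$\mu(U_z)\le2\mu_m(U_z)+C(N\ell+\ell^5)/m.$$

Now $M_z\subset U_z\cup F_z$ and $U_z\subset\{|f|>z\sqrt\lambda/3\}\cup F_z$. Therefore

$$\mu(M_z)\le2\mu_m\big(|f|>z\sqrt\lambda/3\big)+2\nu(F_z)+C(N\ell+\ell^5)/m.$$

Multiply by $4z^2\lambda$ and sum over $z$. The first terms contribute at most $96\|f\|_{(m)}^2$. The others contribute at most $C\delta^5+C(\lambda s\ell/\delta+\lambda^2\ell^5)/m\le\delta$. ∎

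**LEMMA 3.6.** *Let $B=1$. Let $\mathcal G$ be the set of functions of norm at most 1 that have at most $k=4s/\delta^4$ frequencies. With high probability,*

$$|\langle f,g\rangle|\le C(\|f\|_{(m)}+\delta)\qquad\text{for all }f\in\mathcal F,\ g\in\mathcal G.$$

*Proof:* Let $\mathcal A=\{\pm a_j\}\cup\sqrt\ell Z_0$, and let $\mathcal F^+$ consist of the functions of norm at most 1 in $\sqrt s\operatorname{conv}\mathcal A$. Every $g\in\mathcal G$ has $\|g\|_W\le2\sqrt k\le\sqrt{s\ell}$, so $\mathcal F\cup\mathcal G\subset\mathcal F^+$.

**Step 1: random signs.** Fix any points $t_1,\dots,t_m$. We claim that, with probability at least $1-1/n$ over new independent signs $\varepsilon_i$,

$$\Big|\frac1m\sum_i\varepsilon_if(t_i)g(t_i)\Big|\le6\delta(1+\|f\|_{(m)})(1+\|g\|_{(m)})\quad\text{for all }f\in\mathcal F^+,\ g\in\mathcal G. \tag{3.9}$$

Apply Lemma 3.1 to $V=\mathbb R^m$ with its coordinate decomposition. Take $Z=Z_0$, $R=2\sqrt k$ and $Y(q)_i=R\int z(t_i)\,dq(z)$. Use the tests $z\mapsto\pm z(t)$, the uniform initial state, $D=C\ell$ and $\theta=4R$. Then $I$ is empty, and $y=(g(t_i))_i$ has layers with

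$$\sum_rQ_r|w^r|_\infty^2\le Ck\ell^2/\delta^2\le\delta^2m. \tag{3.10}$$

Put $p=\ell$ and $A_i=(a(t_i))_{a\in\mathcal A}$, so that $|A_i|_p\le C\sqrt\ell$. At each node $(w,Q)$ we define numbers $\tilde\varepsilon_i$ on the support of $w$, recursively from the roots. Let $u$ be the sum of the terms $\tilde\varepsilon_iw'_iA_i$ over the vectors $w'$ of its ancestors. Let $\tilde\varepsilon$ be the point nearest to $\varepsilon$, on the support of $w$, in the convex set

$$\Big\{\tilde\varepsilon:\ \Big|u+\sum_i\tilde\varepsilon_iw_iA_i\Big|_p^2\le|u|_p^2+4p\sum_iw_i^2|A_i|_p^2\Big\}.$$

Supports along a path are disjoint, so the signs on the support of $w$ are independent of $u$. Given $u$, the increase $|u+\sum\varepsilon_iw_iA_i|_p^2-|u|_p^2$ is a linear term plus a nonnegative remainder, by convexity. The linear term is nonpositive with probability at least $1/2$. By (3.2) and Markov's inequality, the remainder exceeds the allowed amount with probability at most $1/4$. The convex set therefore has conditional probability at least $1/4$. By (3.1), with probability at least $1-1/n$, every node has $|\varepsilon-\tilde\varepsilon|_2^2\le32Q$ on its support.

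Now put $w=\sum_rw^r$ along the path of $y$. Adding the successive increases gives $|\sum_i\tilde\varepsilon_iw_iA_i|_\infty\le C\ell|w|_2$. Hence

$$\Big|\sum_i\tilde\varepsilon_iw_if(t_i)\Big|\le C\sqrt s\,\ell\,|y|_2\le\delta m\|g\|_{(m)}.$$

By (3.10), the vector $(\varepsilon_iy_i-\tilde\varepsilon_iw_i)_i$ has norm at most $2\delta|y|_2+6\delta\sqrt m$. Cauchy–Schwarz now proves (3.9).

**Step 2: symmetrization.** Let $\mathcal E$ be the event that some $f\in\mathcal F^+$ and $g\in\mathcal G$ satisfy

$$|(\mu_m-\mu)(fg)|>200\delta(1+\|f\|_{(m)})(1+\|g\|_{(m)}).$$

On $\mathcal E$, choose such a pair and draw an independent sample with empirical measure $\mu_m'$. With probability at least $2/3$ we have $\mu_m'(f^2)\le9$, $\mu'_m(g^2)\le9$ and $|(\mu_m'-\mu)(fg)|\le\delta$. The last bound uses Chebyshev's inequality and $\mu(f^2g^2)\le4k$.

Writing $N(f)=1+((\mu_m+\mu_m')f^2)^{1/2}$, we then have

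$$|(\mu_m-\mu_m')(fg)|>12\delta N(f)N(g).$$

Randomly exchanging corresponding points of the two samples preserves $N$ and their joint law. By (3.9), applied to each sample, such a pair exists with probability at most $2/n$. Hence $\Pr(\mathcal E)\le3/n$.

Outside $\mathcal E$, taking $f=g$ shows that $\|g\|_{(m)}\le2$ on $\mathcal G$, provided $\delta\le1/600$. Therefore $|\langle f,g\rangle|\le2\|f\|_{(m)}+600\delta(1+\|f\|_{(m)})$. ∎

*Proof of Theorem 2.1:* We work on the intersection of the boundedly many events used below. In the first two cases, suppose that some $f=Hx\in\mathcal F$ has $\|f\|_{(m)}\le\delta$. Apply Lemma 3.4 with $w=\sqrt\lambda$, and Lemma 3.5. For the set $G$ of Lemma 3.3 they give

$$\int_Gf^2d\mu\ge1-C\delta. \tag{3.11}$$

We show that this is impossible when $\delta$ is a small enough absolute constant.

**Case $B=1$.** Apply Lemma 3.3 with $\Sigma'=\Sigma$ and $\theta=\delta^2/\sqrt s$. By (3.11), $\|P_Ix\|_2\ge1-C\delta$ for a set with $|I|\le4s/\delta^4$. Then $g=HP_Ix$ lies in $\mathcal G$ and $\langle f,g\rangle\ge1-C\delta$. This contradicts Lemma 3.6.

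**Case $B\ge\delta^{-2}$.** Apply Lemma 3.3 with $\Sigma'=\Sigma$ and $\theta=\delta/\ell^2$. Now $\|P_Ix\|_2\ge1-C\delta$ with $|I|\le4\ell^4/\delta^2$. The unit vectors having at most $4\ell^4/\delta^2$ frequencies admit a fixed $1/8$-net of size $\exp(C\ell^5/\delta^2)$. Some element $x'$ of this net has $\|x-x'\|_2\le1/4$.

Let $\mathcal W$ consist of the functions $w=\min(|Hx'|,\lambda)$, as $x'$ ranges over the net. Each has $\|w_b\|_2\le1$ on every branch. By (3.4) and Hölder's inequality,

$$\int w^2a_j^2d\mu\le\frac2B\sum_b\|u_{j,b}\|_\infty^2+2\|v_j\|_{10}^2\|w\|_{5/2}^2\le C(\rho+\lambda^{2/5})\le C\lambda.$$

So Lemma 3.4 applies to $\mathcal W$.

Apply Lemma 3.3 again, with $\Sigma'=\{1\}$ and $\theta=4/\sqrt\lambda$. It shows that $Hx'$ has energy at most $C\delta$ on $\{|Hx'|>\lambda\}$. For our $x'$ this gives $\||f|-w\|_2\le1/2$, and hence $\int\min(f^2,w^2)\,d\mu\ge1/4$. This contradicts Lemma 3.4.

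**Case $1<B<\delta^{-2}$.** With high probability at least $m/(2B)$ samples fall in the first branch. Conditionally on their number, they are independent and uniform there. Apply the case $B=1$ to these samples and enlarge $C_0$. ∎

### 3.4 LOWER BOUNDS

The first lemma is a standard packing argument.

**LEMMA 3.7.** *Let $\Phi$ be $(S,\tau)$-stable. Suppose that $N\ge4S$ of its columns have norm at most $\Lambda$ and lie within $1/(8\tau)$ of a subspace of dimension $d$. Then*

$$d\log(1+8\Lambda\tau)\ge\frac S2\log\frac N{4S}.$$

*Proof:* Among these columns there are at least $(N/4S)^{S/2}$ sets of size $S$ with pairwise intersections smaller than $S/2$ [2, Lemma 10.12]. On each set, a random choice of signs yields a vector $\alpha$ with entries $\pm S^{-1/2}$ such that $|\Phi\alpha|_2\le2\Lambda$ and $\Phi\alpha$ lies within $1/(4\tau)$ of the subspace.

These vectors are 1-separated. By (2.3), the projections of their images onto the subspace are $1/(2\tau)$-separated. Comparing volumes bounds their number by $(1+8\Lambda\tau)^d$. ∎

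Fix the sample positions and filters of energy at most 2. In any basis the squared column norms of $\Phi$ sum to at most $2n$, so half of the columns have norm at most 2. Lemma 3.7 with $d=m$ then shows that stability forces $m\ge c(\gamma,\tau)S\ell$. This proves Theorem 2.2 when $\rho$ is bounded in terms of $\gamma$ and $\tau$.

Otherwise, let $\beta=c/\tau$ be small, and let $K\ge2$ be the largest power of two not exceeding $c_1\rho$. Here $c_1=c_1(\gamma,\tau)$ is small enough that the quantities of the form $(c\beta)^{4BK}$ below exceed $n^{-\gamma/20}$.

A *template* is a random complex polynomial $T=\sum_{\zeta\in\Delta}u_\zeta e_\zeta$, defined as follows.

- In cases (a) and (b), $T$ is a randomly translated Fejér kernel of norm 1. That is, $\Delta=\{|\zeta|<K\}$ and $u_\zeta$ is proportional to $(1-|\zeta|/K)e^{i\zeta\vartheta}$, with a uniform phase $\vartheta$. Put $\kappa=\sqrt{2/K}$.
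- In case (c), $T=\prod_{k\le\log_2K}(1+e^{i\vartheta_k}e_{g_k})/\sqrt2$, with independent uniform phases $\vartheta_k$ and frequencies $g_k$. Here $\Delta$ consists of the subset sums of the $g_k$, and we call $T$ *degenerate* if two of them coincide. Put $\kappa=K^{-0.15}$.

The usual Fejér kernel has mean 1 and squared norm between $K/2$ and $K$. Each factor in case (c) has mean modulus $2\sqrt2/\pi<2^{-0.15}$. So, averaging over the phases alone,

$$\mathrm E|T(t)|^2=1,\qquad\mathrm E|T(t)|\le\kappa\qquad\text{for every }t. \tag{3.12}$$

For a nondegenerate template the coefficients $u_\zeta$ are orthogonal as functions of the phases. In the Fejér case we also have $\sum|u_\zeta|\ge\sqrt K$.

Given $T$, draw a uniform $\xi\in\mathbb Z_n$. In cases (b) and (c), the *packet* is $\chi=e_\xi T$. In case (a), it is $\chi=|v|_2^{-1}\sum_\zeta v_\zeta e_{\xi+\zeta}$, where $v$ is independent and uniform in the ball of radius 2 in $\mathbb C^\Delta$. Put

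$$M\chi=m^{-1/2}\big((H_{b_i}\chi)(t_i)\big)_i,\qquad L=\{i:|T(t_i)|>\beta^2/\kappa\}.$$

The set $L$ depends on the template but not on the packet. Call the packet *good* if $T$ is nondegenerate and

$$|L|\le C\kappa^2m/\beta^2,\qquad|M\chi|_2\le C,\qquad|(M\chi)_{L^c}|_2\le C\beta. \tag{3.13}$$

**LEMMA 3.8.** *Let $p=n^{-\gamma/10}$. A random packet of a random template is good with probability at least $2p$. In case (b), this holds for all banks outside an event of probability $o(1)$.*

*Proof:* In each case we find an event $\mathcal E$ of probability at least $4p$ on which $T$ is nondegenerate and

$$\omega M\chi=m^{-1/2}\big(z_{b_i}e_\xi(t_i)T(t_i)\big)_i+r.$$

Here $\omega\ge1/2$, the numbers $z_b$ depend only on $\xi$, and

$$m^{-1}\sum_i|z_{b_i}|^2\le8,\qquad\mathrm E\big(|r|_2^2\mid\mathcal E\big)\le4\beta^2.$$

Moreover, the phases remain independent and uniform given $\mathcal E$, $\xi$ and the frequencies of $T$.

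This suffices. At samples outside $L$ we have $|T|^2\le(\beta^2/\kappa)|T|$. So (3.12) and Markov's inequality give (3.13) with conditional probability at least $1/2$.

**Case (a).** At least half of the values of $\xi$ satisfy $\sum_\zeta|\hat h(\xi+\zeta)|^2\le4|\Delta|$. For these, choose a unit vector $v^0$ and $z\ge0$ with

$$\hat h(\xi+\zeta)v^0_\zeta=zu_\zeta\qquad(\zeta\in\Delta).$$

If one of these values of $\hat h$ vanishes, take a coordinate vector and $z=0$. Otherwise divide by $\hat h$ and normalize. Cauchy–Schwarz gives $z\sqrt K\le2\sqrt{|\Delta|}$, so $z^2\le8$.

Let $\mathcal E$ require such a $\xi$ and $|v-v^0|_2\le\beta$, and take $\omega=|v|_2$. For each such $\xi$ and each $\vartheta$, the second condition has probability exactly $(\beta/2)^{2|\Delta|}$. Given it, $v-v^0$ is uniform in a ball of radius $\beta$. Hence $\mathrm E(|r|_2^2\mid\mathcal E)\le4\beta^2$.

**Case (b).** Let $\mathcal E$ require $|\hat h_b(\xi+\zeta)-1|\le\beta$ for all $b$ and all $\zeta\in\Delta$. For each $K\le\xi\le n/2-K$, this has probability at least $(c\beta)^{4BK}$ over the filters. The events for two values of $\xi$ at distance at least $2K$ are independent. By Chebyshev's inequality, with probability $1-o(1)$ the bank has at least $4pn$ such frequencies $\xi$.

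Take $\omega=z_b=1$. Orthogonality of the $u_\zeta$ bounds the second moment of $|r|_2$ by $\beta^2$.

**Case (c).** At least half of the frequencies satisfy both

$$B^{-1}\sum_b|\hat h_b(\xi)|^2\le8,\qquad m^{-1}\sum_i|\hat h_{b_i}(\xi)|^2\le8.$$

The ball of radius $\sqrt{8B}$ in $\mathbb R^{2B}$ meets at most $(C/\beta)^{2B}$ grid cubes of side $\beta$. So there is a set $\Xi$ of these frequencies, of density at least $(c\beta)^{2B}$, on which $(\hat h_b(\xi))_b$ stays in one cube.

Applying Cauchy–Schwarz once for each $g_k$ gives

$$\Pr(\xi+\Delta\subset\Xi)\ge(|\Xi|/n)^K.$$

Degeneracy has probability at most $K^2/n$. Let $\mathcal E$ require $\xi+\Delta\subset\Xi$ and nondegeneracy. Take $\omega=1$ and $z_b=\hat h_b(\xi)$. Orthogonality bounds the second moment of $|r|_2$ by $2\beta^2$. ∎

*Proof of Theorem 2.2:* We construct a random basis whose law does not depend on the filters or the samples. Draw $J=\lceil\ell/p\rceil$ independent templates. For each, draw $N_0=\lfloor np^3\rfloor$ conditionally independent packets.

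Discard a packet if its template is degenerate. Also discard it if its spectrum $\xi+\Delta$ meets its own negative, the spectrum of another packet, or the negative of such a spectrum. For the remaining packets, the functions $\sqrt2\operatorname{Re}\chi$ are orthonormal. Complete them to a real basis $\Psi$.

Fix a bank and samples to which Lemma 3.8 applies. With probability at least $p$, a template is such that its packets are good with conditional probability at least $p$. So with probability at least $1-1/n$, one of the $J$ templates has this property. Condition on all the templates and select such a one.

With probability $1-o(1)$, at least $pN_0/2$ of its packets are good. Each of its packets is discarded with probability at most $CK^2JN_0/n=o(p)$. By Markov's inequality, with probability $1-o(1)$ at least $pN_0/4\ge n^{1-\gamma/2}$ good packets remain.

The corresponding columns of $\Phi$ are $\sqrt2\operatorname{Re}M\chi$. They have bounded norm and, by the choice of $\beta$, lie within $1/(8\tau)$ of the same coordinate subspace $\mathbb R^L$. If $\Phi$ is stable, Lemma 3.7 gives $|L|\ge c(\gamma,\tau)S\ell$. By (3.13),

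$$m\ge c(\gamma,\tau)\,S\ell/\kappa^2.$$

Here $\kappa^{-2}$ equals $K/2$ in cases (a) and (b), and $K^{0.3}$ in case (c). Since $K\ge c_1\rho/2$, this contradicts the assumed bound on $m$ when $c_0$ is small.

The event in the theorem therefore has probability $o(1)$ over the basis, filters and samples together. Fubini's theorem provides a fixed basis with the same bound. ∎

## IV. CONCLUSIONS

For $\log^7n\le S\le n^{1-\gamma}$, stable recovery of all sparse signals in an arbitrary basis through one filter takes order $S\log^2n$ samples, and random convolution is optimal among all filters. A bank of $B\le\log n$ random-phase filters takes order $S\log^2n/B$. Reaching the Gaussian rate requires order $\log n$ branches, whatever the design.

Three cases are not settled here. The upper bound is proved for random-phase filters, and not for filters with independent taps. The exact order for $S<\log^7n$ is not determined. For arbitrary banks with $2\le B=o(\log n)$, we do not know whether the exponent $0.3$ in Theorem 2.2(c) can be raised to 1.
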